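# Degrees of Freedom Determine the Optimal Training Distribution in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best distribution from which to draw $n$ training examples is usually not the test distribution. González and Abu-Mostafa named it the *dual distribution*. Characterizing it in high dimensions has remained open even for linear regression. We solve this problem for Bayesian linear regression and least squares, optimizing over all distributions with bounded inputs, or all distributions within a budget on the second moment. The solution is exact up to factors $1+o(1)$ in sample size and error, uniformly in the dimension, the noise level, and the prior and test covariances, which need not commute. It rests on a matrix inequality valid for every distribution: compared with classical optimal design, independent sampling loses at least one example per degree of freedom learned. For bounded inputs, the optimum solves a convex program. Under a mean-square budget it is a mixture of specialized Gaussians, and the best single Gaussian can need twice as many examples, but no more.

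## I. Introduction

A learner that can choose the source of its training inputs should rarely choose the test distribution. González and Abu-Mostafa [1, 2] made this observation precise. Given a test distribution and a sample size, they defined the dual distribution as the one whose i.i.d. samples minimize the expected test error. The same optimization underlies data mixing and the design of synthetic training sets [4–6].

Linear regression is the basic case. When the sample size $n$ far exceeds the dimension $d$, the sample covariance can be replaced by its mean, and the problem becomes classical optimal design. When $d$ is comparable to $n$ or larger, the error depends on more than the covariance of the training distribution. Random matrix formulas evaluate it for special families, but they cannot certify that no other distribution does better.

> **Central Question**
>
> Among all training distributions that respect a budget on the size of the inputs, which gives the smallest test error from $n$ independent examples, and what is that error?

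We answer this question for well-specified linear regression:

- We prove a lower bound on the expected posterior covariance, in the positive semidefinite order, for every training distribution with a finite second moment. It needs no concentration assumption and covers every input region and every finite-dimensional feature map.
- We construct distributions that attain the bound for inputs in a ball and for general budgets on the second moment. This reduces the dual distribution problem to an explicit optimization over matrices.
- We determine how much is lost by considering only Gaussian training data. Under a mean-square budget, the worst-case loss is a factor of two in sample size.

### A. Related Work

**Optimizing the training distribution.** González [2] formulates the dual distribution problem and gives procedures for computing and approximating its solution. Canatar, Bordelon and Pehlevan [3] approach it in kernel and linear regression by gradient descent on a replica formula, which treats the features as Gaussian. Guerra, Nelsen and Yang [4] develop bilevel algorithms. Medvedev et al. [5] find optimal proportions for fixed components with given learning curves, and Wu et al. [6] analyze regression on fixed data sources. To our knowledge, no earlier work finds the optimum over all distributions, for general prior and test covariances, when $d$ is comparable to $n$ or larger.

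**Optimal design and distribution-free bounds.** Classical design theory [7, 8] optimizes the population information matrix. Jensen's inequality turns its value into a lower bound for random designs, as in the bound of Opper and Vivarelli [9]. Such bounds can be very loose at low noise [10]. The closest rigorous result is Mourtada's [11]: with unit noise, least squares has error at least $d/(n-d+1)$ when training and test distributions coincide, so Gaussian inputs are nearly the best in that setting. We borrow his use of leverage scores and exchangeability. Allowing an arbitrary test covariance requires control of a whole matrix rather than one trace. The quantity $n-d+1$ also appears in *upper* bounds for volume sampling [12, 13], which draws dependent examples.

**High-dimensional formulas.** Self-consistent equations that discount each example by its leverage were derived heuristically by Malzahn and Opper [14]. They are known rigorously for Gaussian mixtures in the proportional limit [15]. Our constructions follow this picture. We prove the uniform, one-sided version that we need with Gordon's comparison theorem [16, 17], applied one block at a time in the spirit of [18].

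## II. Model Setup

**Regression problem.** We draw $x_1,\dots,x_n$ independently from a distribution $P$ on $\mathbb R^d$ with finite second moment $\Sigma_P=\mathbb E\,xx^\top$. Each label is $\langle\beta,x_j\rangle$ plus independent $\mathcal N(0,1)$ noise. The target has prior $\beta\sim\mathcal N(0,A^{-1})$, and the learner predicts with the posterior mean. Other noise levels reduce to this one by rescaling $\beta$. We allow any $A\succeq0$. The case $A=0$ is ordinary least squares with an arbitrary fixed target.

**Test error.** Test inputs have second moment $W\succ0$. The expected excess test error is

$$
\mathcal E_n(P)=\operatorname{tr}\big(WK_n(P)\big),\qquad K_n(P)=\mathbb E\Big(A+\sum_{j=1}^n x_jx_j^\top\Big)^{-1}. \tag{1}
$$

The error is infinite unless the inverse exists almost surely and is integrable.

**Budgets.** Scaling up the inputs always helps, so their size must be limited. We consider three classes of distributions.

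- $\mathcal P_{\rm ball}$ contains all distributions on the unit ball. Other centered ellipsoids follow by a change of coordinates.
- $\mathcal P_B$ contains all distributions with $B(\Sigma_P)\le1$. Here $B$ is any norm on symmetric matrices that is monotone on the positive semidefinite cone. Examples are the budgets $\mathbb E|x|^2\le1$, written $B={\rm tr}$; a bound on the second moment of each coordinate; and $\Sigma_P\preceq\Sigma_0$ for a given $\Sigma_0\succ0$.
- $\mathcal P_{\rm Gauss}$, used for comparison, contains the laws $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1$.

**Information matrices and their costs.** An *information matrix* is a matrix $T\succeq0$ with $A+T\succ0$. Its posterior covariance and degrees of freedom are

$$
K_T=(A+T)^{-1},\qquad {\rm df}(T)=\operatorname{tr}(TK_T).
$$

To each class we attach a cost:

$$
N_{\rm ball}(T)=N_{\rm Gauss}(T)=\operatorname{tr}T+{\rm df}(T), \tag{2}
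$$

$$
N_B(T)=\inf_{D\succ0}\ \max\Big\{B(T+D),\ \ {\rm df}(T)+\operatorname{tr}(TK_TTD^{-1})\Big\}. \tag{3}
$$

**Notation.** We write $\preceq$ for the positive semidefinite order, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $z_+=\max(z,0)$. The infimum of an empty set is $+\infty$. In the appendices, all implied constants and all thresholds on $n$ are universal.

## III. Independent Sampling Costs One Example per Degree of Freedom

### A. The optimal test error

Our main result says that the cost of $T$ is the number of independent examples needed to reach the expected posterior covariance $K_T$. We state here its consequence for the test error. The matrix statements are Propositions 1 and 2 in Appendices B and D.

> **Theorem 1: The value of the dual distribution problem**
>
> Let $\mathcal P$ be any of the three classes, let $N$ be its cost, and put
> $$L(n)=\inf\{\operatorname{tr}(WK_T):\ N(T)\le n\}. \tag{4}$$
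> There is a universal $n_0$ such that, for all $n\ge n_0$ and all $d,A,W,B$,
> $$(1-\delta)\,L\big((1+\delta)n\big)\ \le\ \inf_{P\in\mathcal P}\mathcal E_n(P)\ \le\ (1+\delta)\,L\big((1-\delta)n\big),\qquad \delta=4n^{-1/10}.$$
> The upper bound is achieved by explicit distributions built from near-minimizers in (4).

The theorem is an equivalence of sample complexities. This is the natural form of a uniform statement, because at low noise the error can fall by an arbitrarily large factor as $n$ crosses $d$. We have not optimized the exponent $1/10$.

The cost (2) has a simple reading. An example in the unit ball adds at most one to the trace of $\sum_jx_jx_j^\top$, so classical design theory charges $\operatorname{tr}T$. Independent examples partly repeat one another, and the price of this repetition is ${\rm df}(T)$ further examples.

### B. An inequality valid for every distribution

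The lower bound comes from the following inequality, which has no error term when the sample size is Poisson.

> **Theorem 2: The degrees-of-freedom inequality**
>
> Let $A\succ0$, and draw a Poisson number of examples, with mean $\mu$, from any $P$. Put
> $$G=\Big(A+\sum_jx_jx_j^\top\Big)^{-1},\qquad T=(\mathbb EG)^{-1}-A,\qquad h(x)=\mathbb E\,\frac{x^\top Gx}{1+x^\top Gx}.$$
> The measure $d\xi=\mu(1-h)\,dP$ satisfies
> $$T\preceq\int xx^\top d\xi,\qquad \xi(\mathbb R^d)=\mu-{\rm df}(T). \tag{5}$$
> Moreover, every $D\succ0$ with $T+D\succeq\mu\Sigma_P$ satisfies
> $${\rm df}(T)+\operatorname{tr}(TK_TTD^{-1})\le\mu. \tag{6}$$

Thus $\mu$ random examples are never better, in any direction, than a classical design on the same input region with total weight $\mu-{\rm df}(T)$. The proof rests on the fact that the interaction between two examples is a positive semidefinite kernel. It therefore has a definite sign when the two examples are independent and identically distributed.

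For least squares, the same argument works directly at a fixed sample size.

> **Corollary III.1: Least squares on an arbitrary input region**
>
> Let $A=0$ and $\mathcal E_n(P)<\infty$. There is a probability measure $Q\ll P$ such that
> $$K_n(P)\succeq\frac{\Sigma_Q^{-1}}{n-d+2}.$$
> Hence, if $P$ is supported on a set $\mathcal X$, then $\mathcal E_n(P)\ge\frac1{n-d+2}\inf_{Q\text{ on }\mathcal X}\operatorname{tr}(W\Sigma_Q^{-1})$.

Jensen's inequality gives only the denominator $n$. Both results are proved in Appendix A.

## IV. The Dual Distribution Depends on How the Budget Is Measured

### A. Bounded Inputs

> **Corollary IV.1: A convex program for bounded inputs**
>
> For $\mathcal P_{\rm ball}$ and $\mathcal P_{\rm Gauss}$, problem (4) is the convex program
> $$\min_{K\succ0}\ \operatorname{tr}(WK)\quad\text{subject to}\quad A^{1/2}KA^{1/2}\preceq I,\quad \operatorname{tr}(K^{-1}-A)+\operatorname{tr}(I-AK)\le n.$$
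> If $A={\rm diag}(a_i)$, $W={\rm diag}(w_i)$ and $n>\dim\ker A$, an optimal $T$ is diagonal with entries
> $$t_i=\Big(\sqrt{(w_i/\theta-a_i)_+}-a_i\Big)_+, \tag{7}$$
> where $\theta>0$ is chosen so that $N_{\rm ball}(T)=n$. For $A=0$, this gives $L(n)=(\operatorname{tr}W^{1/2})^2/(n-d)$.

The first claim is the substitution $K=K_T$. For the second, use $(K^{-1})_{ii}\ge1/K_{ii}$. Up to a constant, the Lagrangian is at least $\sum_i[(w_i-\theta a_i)K_{ii}+\theta/K_{ii}]$, with equality for diagonal $K$. Minimizing each term subject to $a_iK_{ii}\le1$ gives (7). The cost of (7) moves continuously from $\infty$ to $\dim\ker A$ as $\theta$ increases, so a suitable $\theta$ exists.

The distribution constructed for the ball is essentially a Gaussian with covariance proportional to $T$. Its leading principal coordinates are replaced by random signs to keep the norm below one. Classical design activates directions in decreasing order of $w_i/a_i^2$, whereas (7) uses $w_i/(a_i+a_i^2)$. Random sampling can therefore change which directions are worth learning.

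### B. Mean-Square Budgets

When only $\mathbb E|x|^2$ is limited, one can spend many small examples on some directions and fewer large examples on others.

> **Corollary IV.2: Gaussian data lose at most a factor of two, and this is sharp**
>
> For $T\ne0$, put $\tau=\operatorname{tr}T$, $p={\rm df}(T)$ and $\phi=\operatorname{tr}\big[(TK_TT)^{1/2}\big]$. Then
> $$N_{\rm tr}(T)=\lambda_{\max}\begin{pmatrix}\tau&\phi\\ \phi&p\end{pmatrix},\qquad \tfrac12N_{\rm Gauss}(T)\le N_{\rm tr}(T)\le N_{\rm Gauss}(T). \tag{8}$$
> The last inequality is strict unless $TK_TT$ is proportional to $T^2$. There are problems on which the best Gaussian needs $2-o(1)$ times as many examples as the dual distribution.

To prove this, let $M=(TK_TT)^{1/2}$. Cauchy–Schwarz gives $\phi^2\le\operatorname{tr}(D)\operatorname{tr}(M^2D^{-1})$. Equality is approached by $D=\lambda M+\gamma I$ as $\gamma\downarrow0$. Therefore

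$$
N_{\rm tr}(T)=\inf_{\lambda>0}\max\{\tau+\lambda\phi,\ p+\phi/\lambda\}.
$$

At the optimum the two terms agree. Then $(1,\lambda)$ is a positive eigenvector of the matrix in (8), so it belongs to the largest eigenvalue.

The same inequality on the range of $T$, with $D=T$, gives $\phi^2\le\tau p$, with equality exactly when $M\propto T$. The matrix in (8) is thus positive semidefinite. Its trace is $N_{\rm Gauss}(T)$, which proves the comparisons.

For sharpness, let $d\to\infty$ with

$$
A=0,\qquad W={\rm diag}(1,d^{-5},\dots,d^{-5}),\qquad T={\rm diag}(d,d^{-2},\dots,d^{-2}).
$$

Here $\tau=d+o(1)$, $p=d$ and $\phi\le\sqrt d+1$. By Theorem 1, error $(1+o(1))/d$ is attainable with $(1+o(1))d$ examples. A Gaussian with $\operatorname{tr}\Sigma\le1$ has infinite error if $n\le d+1$. Otherwise its error is $\operatorname{tr}(W\Sigma^{-1})/(n-d-1)\ge1/(n-d-1)$, by the inverse Wishart mean. It therefore needs $(2-o(1))d$ examples.

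### C. Alignment with the Prior and Test Covariances

> **Corollary IV.3: Aligned training is optimal**
>
> If $A$ and $W$ are diagonal, problem (4) for $B={\rm tr}$ can be restricted to diagonal $T$. It is then convex in the diagonal entries of $K_T$.

Write $K=K_T$ and $k_i=K_{ii}$. Replacing $K$ by its diagonal preserves the error, the value of $p$, and the constraint $T\succeq0$. It does not increase $\tau$. It also does not increase $\phi$, which is the nuclear norm of $TK^{1/2}$, since Jensen's inequality gives

$$
\phi\ge\operatorname{tr}K^{-1/2}-\operatorname{tr}(AK^{1/2})\ge\sum_i\big(k_i^{-1/2}-a_ik_i^{1/2}\big).
$$

For diagonal $K$, each of $\tau,p,\phi$ is convex in $(k_i)$. The eigenvalue in (8) is convex and nondecreasing in these nonnegative entries, which proves both claims.

## V. Conclusions

We have determined the optimal i.i.d. training distribution for linear regression under bounded-input and second-moment budgets, up to vanishing relative errors. The main tool is a matrix inequality that charges every distribution one example per degree of freedom.

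For an arbitrary input region, such as the range of a nonlinear feature map, we prove only the lower bound. For general moment budgets with noncommuting covariances, problem (4) is finite-dimensional, but we do not claim that it is convex. Misspecified models are also outside our analysis.

## References

[1] C. R. González and Y. S. Abu-Mostafa, Mismatched training and test distributions can outperform matched ones, *Neural Computation* 27 (2015).

[2] C. R. González, *Optimal Data Distributions in Machine Learning*, Ph.D. thesis, Caltech (2015).

[3] A. Canatar, B. Bordelon and C. Pehlevan, Out-of-distribution generalization in kernel regression, *NeurIPS* (2021).

[4] N. Guerra, N. H. Nelsen and Y. Yang, Learning where to learn: Training data distribution optimization for scientific machine learning, arXiv:2505.21626.

[5] M. Medvedev, K. Lyu, Z. Li and N. Srebro, Shift is good: Mismatched data mixing improves test performance, arXiv:2510.25108.

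[6] D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli, When do data mixtures improve scaling laws? Insights from high-dimensional regression, arXiv:2609.38011.

[7] J. Kiefer, Optimum experimental designs, *J. R. Stat. Soc. B* 21 (1959).

[8] K. Chaloner and I. Verdinelli, Bayesian experimental design: A review, *Statistical Science* 10 (1995).

[9] M. Opper and F. Vivarelli, General bounds on Bayes errors for regression with Gaussian processes, *NIPS* 11 (1999).

[10] P. Sollich and A. Halees, Learning curves for Gaussian process regression: Approximations and bounds, *Neural Computation* 14 (2002).

[11] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.* 50 (2022).

[12] M. Dereziński, M. K. Warmuth and D. Hsu, Unbiased estimators for random design regression, *JMLR* 23 (2022).

[13] A. Nikolov, M. Singh and U. Tantipongpipat, Proportional volume sampling and approximation algorithms for A-optimal design, *SODA* (2019).

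[14] D. Malzahn and M. Opper, A variational approach to learning curves, *NIPS* 14 (2002).

[15] F. Benaych-Georges and R. Couillet, Spectral analysis of the Gram matrix of mixture models, *ESAIM: Probab. Stat.* 20 (2016).

[16] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Geometric Aspects of Functional Analysis* (1988).

[17] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, *COLT* (2015).

[18] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, A novel Gaussian min-max theorem and its applications, preprint (2024).

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[21] T. Tao and V. Vu, Random matrices: Universality of ESDs and the circular law, *Ann. Probab.* 38 (2010).

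[22] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).

# Supplementary Information

Appendix A proves Theorem 2 and Corollary III.1. Appendix B derives the lower bound of Theorem 1. Appendix C bounds the posterior covariance of a mixture, and Appendix D uses this bound to construct the optimal distributions. The last two appendices use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $\varepsilon$ | $n^{-0.1}$ | relative accuracy |
| $s$ | $n^{0.69}$ | spare examples per mixture component |
| $\Lambda$ | $n^{0.15}$ | exponent in failure probabilities |
| $J$ | at most $n^{0.11}$ | number of components |
| $r$ | at most $n^{1/3}$ | number of random signs per example |

## Appendix A: The Degrees-of-Freedom Inequality

**Lemma 1 (Pairs of examples).** Let $G\succ0$, and let $\nu$ be a finite measure with finite second moment. Put

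$$
c(x)=x^\top Gx,\qquad S=\int\frac{xx^\top}{1+c(x)}\,d\nu(x),\qquad G_{xy}=(G^{-1}+xx^\top+yy^\top)^{-1}.
$$

Then $\iint(x^\top G_{xy}y)\,xy^\top\,d\nu(x)\,d\nu(y)\succeq SGS$.

*Proof.* Let $b=x^\top Gy$. The Woodbury formula and a geometric series give

$$
x^\top G_{xy}y=\frac{b}{(1+c(x))(1+c(y))-b^2}=\sum_{k\ge0}\langle\psi_k(x),\psi_k(y)\rangle,
\qquad
\psi_k(x)=\frac{(G^{1/2}x)^{\otimes(2k+1)}}{(1+c(x))^{k+1}}.
$$

The series converges because $b^2\le c(x)c(y)$, and all its terms have the sign of $b$. Its sum has absolute value at most one, because $x^\top G_{xy}x\le1$ and $y^\top G_{xy}y\le1$. By dominated convergence, the quadratic form of the double integral at a vector $v$ equals

$$
\sum_{k\ge0}\Big|\int(v^\top x)\,\psi_k(x)\,d\nu(x)\Big|^2.
$$

The term $k=0$ is $v^\top SGSv$. ∎

**Proof of Theorem 2.** Write $\nu=\mu P$, $H=\sum_jx_jx_j^\top$ and $K=\mathbb EG=K_T$. Since $G\preceq A^{-1}$, we have $T\succeq0$. Define $c(x)$ and $S$ from the random matrix $G$ as in Lemma 1.

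We use the Mecke equations [19, Theorems 4.1 and 4.4]. For integrable $f$,

$$
\mathbb E\sum_jf(x_j,H)=\int\mathbb Ef(x,H+xx^\top)\,d\nu(x),
$$

$$
\mathbb E\sum_{i\ne j}f(x_i,x_j,H)=\iint\mathbb Ef(x,y,H+xx^\top+yy^\top)\,d\nu(x)\,d\nu(y).
$$

Integrability below follows from $G\preceq A^{-1}$ and $|x_i^\top Gx_j|\le1$.

*Add one example.* The Sherman–Morrison formula gives $(G^{-1}+xx^\top)^{-1}x=Gx/(1+c(x))$. Hence

$$
KT=I-KA=\mathbb E[GH]=\mathbb E[GS]=\int\eta(x)x^\top d\nu,
\qquad \eta(x)=\mathbb E\frac{Gx}{1+c(x)}. \tag{A1}
$$

Taking traces gives ${\rm df}(T)=\int h\,d\nu$, which is the second part of (5).

*Add two examples.* We have $HGH=H-A+AGA$ and $TKT=T-A+AKA$. Therefore

$$
\mathbb E[HGH]=\mu\Sigma_P-T+TKT.
$$

On the other hand, $HGH=\sum_{i,j}(x_i^\top Gx_j)\,x_ix_j^\top$. Apply the first Mecke equation to the diagonal terms. Apply the second, followed by Lemma 1, to the remaining terms. This yields

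$$
\mathbb E[HGH]\succeq\int h(x)\,xx^\top d\nu+\mathbb E[SGS].
$$

By (A1), $\mathbb E[SGS]-TKT=\mathbb E[(S-T)G(S-T)]\succeq0$. Combining these relations,

$$
\mu\Sigma_P-T\succeq\int h(x)\,xx^\top d\nu. \tag{A2}
$$

This is the first part of (5).

*Apply Cauchy–Schwarz twice.* For any fixed vectors $u$ and $x$,

$$
(u^\top\eta(x))^2\le\mathbb E[u^\top Gu]\ \mathbb E\frac{c(x)}{(1+c(x))^2}\le u^\top Ku\ \,h(x)(1-h(x)).
$$

The last step uses the concavity of $z(1-z)$. Let $q=\operatorname{tr}(TKTD^{-1})$. By (A1), $q=\int(TD^{-1}x)^\top\eta(x)\,d\nu$. Consequently

$$
q^2\le\int(1-h)\,d\nu\ \int h(x)\,x^\top D^{-1}TKTD^{-1}x\,d\nu\le(\mu-{\rm df}(T))\,q,
$$

because (A2) and the hypothesis on $D$ give $\int h\,xx^\top d\nu\preceq D$. This proves (6). ∎

**Proof of Corollary III.1.** Let $H_k=\sum_{j\le k}x_jx_j^\top$, $G=H_n^{-1}$ and $K=\mathbb EG$. Define $S$ as in Lemma 1 with $\nu=P$. By exchangeability,

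$$
\mathbb E[GS]=\mathbb E[H_{n+1}^{-1}x_{n+1}x_{n+1}^\top]=\frac I{n+1}.
$$

Expanding $\mathbb E[(S-M)G(S-M)]\succeq0$ with $M=K^{-1}/(n+1)$ gives $\mathbb E[SGS]\succeq K^{-1}/(n+1)^2$.

Let $\ell=x_1^\top H_{n+2}^{-1}x_1\in[0,1]$, so that $\mathbb E\ell=d/(n+2)$. Take expectations in $H_{n+2}=\sum_{i,j}(x_i^\top H_{n+2}^{-1}x_j)\,x_ix_j^\top$. For each pair $i\ne j$, apply Lemma 1 conditionally on the other $n$ examples. Dividing by $n+2$ gives

$$
\Sigma_P\succeq\mathbb E[\ell\,x_1x_1^\top]+\frac{K^{-1}}{n+1}.
$$

Let $Q$ have density proportional to $1-\mathbb E[\ell\mid x_1=x]$ with respect to $P$. Then

$$
K^{-1}\preceq(n+1)\Big(1-\frac d{n+2}\Big)\Sigma_Q\preceq(n-d+2)\,\Sigma_Q. \qquad∎
$$

## Appendix B: The Lower Bound at a Fixed Sample Size

**Proposition 1.** Let $n\ge n_0$, and let $P$ belong to one of the three classes and have finite error. There is an information matrix $T$ with

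$$
N(T)\le n+5\sqrt{n\log n},\qquad K_T\preceq(1+1/n)\,K_n(P).
$$

*Proof.* *Poisson samples.* We first show that $N(T)\le\mu$ in the setting of Theorem 2.

For $\mathcal P_{\rm ball}$, take the trace in (5). For $\mathcal P_B$, take $D=\mu\Sigma_P-T+\gamma I$ in (6) and let $\gamma\downarrow0$. This $D$ is positive definite by (A2).

For $P=\mathcal N(0,\Sigma)$, fix $G$ and write $x=Rg$, where $g$ is standard Gaussian and $R^\top GR$ is diagonal. The function $f=1/(1+x^\top Gx)$ is even in each $g_i$ and nonincreasing in $g_i^2$. Hence $\mathbb E[g_ig_jf]=0$ for $i\ne j$, and $\mathbb E[g_i^2f]\le\mathbb Ef$ by Chebyshev's association inequality. It follows that $\mathbb E[|x|^2f]\le\operatorname{tr}\Sigma\cdot\mathbb Ef\le\mathbb Ef$. Averaging over $G$ and using (5) gives $\operatorname{tr}T\le\mu-{\rm df}(T)$.

*Fixed sample size.* Let $K=K_n(P)$. Apply the preceding step with

$$
\mu=n+4\sqrt{n\log n},\qquad A'=A+n^{-2}K^{-1}\succ0.
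$$

Let $K'$ be the resulting expected posterior covariance, and put $T=K'^{-1}-A'\succeq0$.

The Poisson sample has fewer than $n$ points with probability at most $e^{-(\mu-n)^2/(2\mu)}\le n^{-4}$. On that event, bound the posterior covariance by $A'^{-1}\preceq n^2K$. Otherwise, keep only the first $n$ points and replace $A'$ by $A$. This gives $K'\preceq(1+n^{-2})K$. In particular $K^{-1}\preceq2K'^{-1}$, so

$$
A+T=K'^{-1}-n^{-2}K^{-1}\succeq(1-2n^{-2})K'^{-1}.
$$

With $\kappa=(1-2n^{-2})^{-1}$, we obtain $K_T\preceq\kappa K'\preceq(1+1/n)K$. Replacing $K'$ by $K_T$ in (2) or (3) multiplies the cost by at most $\kappa$. Thus $N(T)\le\kappa\mu\le n+5\sqrt{n\log n}$. ∎

## Appendix C: The Posterior Covariance of a Mixture

We use Gordon's theorem in the following form [17, Theorem 3]. Let the matrix $Z$ and the vectors $g,\zeta$ have independent standard Gaussian entries. Let $u,z$ range over compact sets, and let $f$ be continuous. Then, for every $t$,

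$$
\Pr\Big[\min_u\max_z\ z^\top Zu+f(u,z)<t\Big]\le2\Pr\Big[\min_u\max_z\ |u|\,g^\top z+|z|\,\zeta^\top u+f(u,z)\le t\Big].
$$

**Lemma 2.** For continuous $\psi:\mathbb R^d\to\mathbb R$, a fixed matrix $Y$, and $R\succeq0$,

$$
\Pr\Big[\inf_u\ \psi(u)+|Yu+ZRu|^2<t\Big]\le2\Pr\Big[\inf_u\ \psi(u)+\Big(\big|Yu+|Ru|\,g\big|+\zeta^\top Ru\Big)_+^2<t\Big].
$$

*Proof.* First let $R$ be invertible, and restrict to $|u|\le\rho$. Write $|a|^2=\max_z(z^\top a-|z|^2/4)$. Restricting to $|z|\le\rho'$ can only lower the objective on the left. Apply Gordon's theorem in the variables $(Ru,z)$.

For each realization of $g,\zeta$, the restriction on $z$ in the comparison problem is inactive for large $\rho'$. Its maximum over $z$ is then the stated squared positive part. Letting $\rho'\to\infty$ proves the claim for $|u|\le\rho$, with a weak inequality in the event on the right.

Both restricted minima are continuous in $R$, so this extends to singular $R$. Applying it at thresholds increasing to $t$ makes the inequality in the event strict. Finally, let $\rho\to\infty$. ∎

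**Lemma 3 (Mixtures).** Let $n\ge n_0$, $J\le n^{0.11}$ and $0\le r\le n^{1/3}$. For $b=1,\dots,J$, let $P_b$ be the law of $F_b\omega+R_bg$, where $\omega$ is uniform on $\{\pm1\}^r$ and $g$ is an independent standard Gaussian vector. Write $C_b$ for its covariance. Given numbers $m_b\ge1$, put

$$
T=\sum_bm_bC_b,\qquad p_b=m_b\operatorname{tr}(K_TC_b).
$$

Assume that $A+T\succ0$ and that $R_bR_b^\top\succeq n^{-3}T$ for every $b$. If a probability vector $\pi$ satisfies $n\pi_b\ge m_b+p_b+3s$ for every $b$, then

$$
K_n\Big(\sum_b\pi_bP_b\Big)\preceq(1+\varepsilon)K_T.
$$

*Proof.* Change coordinates so that $A+T=I$, and take each $R_b\succeq0$. Let $X$ be the data matrix and $G=(A+X^\top X)^{-1}$.

*A crude moment bound.* We claim that $G$ exists almost surely and that

$$
\mathbb E\|G\|^2\le n^{O(1)}. \tag{C1}
$$

Let $V$ be the span of the eigenvectors of $T$ with eigenvalue above $1-1/n$. Since $\operatorname{tr}T=\sum_bp_b\le n-3s$, we have $\dim V\le n-s$. On $V^\perp$ we have $A\succeq I/n$, so the claim is immediate if $V=\{0\}$.

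Otherwise, let $X_0$ be the restriction of $X$ to $V$, and let $\sigma$ be its smallest singular value. Given the component labels, the assumption on $R_b$ lets us write $X_0=X_0'+(2n^3)^{-1/2}Z$, with $Z$ standard Gaussian and independent of $X_0'$.

Let $\Delta_i$ be the distance from column $i$ of $X_0$ to the span of the other columns. Given $X_0'$ and those columns, $2n^3\Delta_i^2$ is a noncentral chi-squared variable with at least $s\ge10$ degrees of freedom. It dominates the central one, so $\mathbb E\Delta_i^{-8}\le(2n^3)^4$. The identity $\operatorname{tr}(X_0^\top X_0)^{-1}=\sum_i\Delta_i^{-2}$ [21] now gives $\mathbb E\sigma^{-8}\le n^{O(1)}$. Also $\operatorname{tr}C_b=p_b/m_b\le n$, so Khintchine's inequality gives $\mathbb E\|X\|^8\le n^{O(1)}$.

Suppose that $u^\top(A+X^\top X)u\le1$, and split $u=u_0+u_1$ along $V$ and $V^\perp$. Then $|u_1|\le\sqrt n$ and $\sigma|u_0|\le1+\sqrt n\|X\|$. Thus $\|G\|\le n+\sigma^{-2}(1+\sqrt n\|X\|)^2$, and Cauchy–Schwarz proves (C1).

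*Comparison, one component at a time.* Fix a unit vector $v$, and put $q_b=p_b+s\le n$. By Hoeffding's inequality, every component receives $k_b\ge m_b+q_b+s$ examples, except with probability at most $Je^{-2s^2/n}$. Condition on labels with this property.

The rows from component $b$ form the matrix $U_bF_b^\top+Z_bR_b$, where $U_b$ has independent sign entries and $Z_b$ is standard Gaussian. We have

$$
-v^\top Gv=\min_u\Big\{u^\top Au-2v^\top u+\sum_b|U_bF_b^\top u+Z_bR_bu|^2\Big\}.
$$

Apply Lemma 2 to each $Z_b$ in turn, conditioning on all other variables. This gives $\Pr[v^\top Gv>t]\le2^J\Pr[\Psi<-t]$, where

$$
\Psi=\inf_u\Big\{u^\top Au-2v^\top u+\sum_b\Big(\big|U_bF_b^\top u+|R_bu|\,g_b\big|+\zeta_b^\top R_bu\Big)_+^2\Big\}.
$$

*Three likely events.* Put $y_b=\sqrt{m_b/q_b}\,R_b\zeta_b$. These Gaussian vectors are independent. The covariance of $y_b$ has norm at most $1/q_b$ and trace at most $p_b/q_b$. Except with probability $O(J^2e^{-\Lambda})$, the following hold for every $b$ and every $b'\ne b$:

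1. $\sigma_{\min}\big([\,U_b\ \ g_b\,]\big)^2\ge m_b+q_b$.
2. $|y_b|^2\le1-s/(2q_b)$.
3. $|v^\top y_b|\le\sqrt{2\Lambda/q_b}$ and $|y_{b'}^\top y_b|\le|y_{b'}|\sqrt{2\Lambda/q_b}$.

For the first, the matrix has size $k_b\times(r+1)$ and independent, centered, isotropic rows with bounded sub-Gaussian norm. By [20, Theorem 4.6.1], its smallest singular value is at least $\sqrt{k_b}-O(\sqrt{r+1}+\sqrt\Lambda)$ with probability $1-2e^{-\Lambda}$. Its square is therefore at least $k_b-O(n^{2/3})\ge k_b-s$.

For the second, Gaussian concentration gives $q_b|y_b|^2\le(\sqrt{p_b}+\sqrt{2\Lambda})^2\le p_b+s/2$ with probability $1-e^{-\Lambda}$. The third is a scalar Gaussian tail bound, applied conditionally on $y_{b'}$.

*Solving the comparison problem.* For $\alpha\ge0$, real $z$ and $m,q>0$, squaring $\alpha\le(\alpha+z)_++|z|$ and applying Cauchy–Schwarz gives

$$
(\alpha+z)_+^2\ge\frac m{m+q}\,\alpha^2-\frac mq\,z^2.
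$$

On the first event, the $b$th summand in $\Psi$ is therefore at least $m_bu^\top C_bu-(y_b^\top u)^2$. With $Y=[y_1\cdots y_J]$, we obtain

$$
\Psi\ge\inf_u\{u^\top(I-YY^\top)u-2v^\top u\}.
$$

Since $J\sqrt{2\Lambda n}\le s/4$, Gershgorin's theorem applied to $Y^\top Y$ gives

$$
\|Y\|^2\le\max_b\Big(1-\frac s{2q_b}+J\sqrt{\frac{2\Lambda}{q_b}}\Big)\le1-\frac s{4n}.
$$

Consequently

$$
-\Psi\le1+v^\top Y(I-Y^\top Y)^{-1}Y^\top v\le1+\frac{4n}s\cdot\frac{2J\Lambda}s\le1+8n^{-0.12}\le1+\frac\varepsilon2.
$$

*Taking expectations.* We have shown that

$$
\Pr[v^\top Gv>1+\varepsilon/2]\le Je^{-2s^2/n}+O(2^JJ^2e^{-\Lambda})\le e^{-\Lambda/2}.
$$

By (C1) and Cauchy–Schwarz, $\mathbb E\,v^\top Gv\le1+\varepsilon/2+n^{O(1)}e^{-\Lambda/4}\le1+\varepsilon$. This holds for every unit vector $v$. ∎

## Appendix D: Construction of the Dual Distribution

**Proposition 2.** Let $n\ge n_0$. For each of the three classes and every information matrix with $N(T)\le(1-4\varepsilon)n$, there is a distribution $P$ in the class with

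$$
K_n(P)\preceq(1+2\varepsilon)K_T.
$$

*Proof.* *Gaussian inputs.* Put $\tau=\operatorname{tr}T$ and $m=n-{\rm df}(T)-3s$. Then $\tau+\varepsilon n\le m\le n$. The law $\mathcal N(0,T/m)$ belongs to $\mathcal P_{\rm Gauss}$, and Lemma 3 applies with $J=1$ and $r=0$.

*Bounded inputs.* Keep the same $m$. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_i$. Put $r=\min(d,\lfloor n^{1/3}\rfloor)$ and

$$
x=\frac1{\sqrt m}\sum_i\sqrt{t_i}\,z_ie_i,\qquad
z_i=\begin{cases}\sqrt{1-n^{-2}}\,\omega_i+g_i/n,&i\le r,\\ g_i,&i>r.\end{cases}
$$

This law has covariance $T/m$, and its Gaussian part has covariance at least $n^{-3}T$. Lemma 3 bounds its expected posterior covariance by $(1+\varepsilon)K_T$.

We next check that $|x|\le1$ with high probability. Except with probability $2re^{-n/2}$, we have $|z_i|\le1+n^{-1/2}$ for all $i\le r$. For the other coordinates we use [22, Lemma 1]: for $a_i\ge0$,

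$$
\Pr\Big[\sum_ia_i(g_i^2-1)>2|a|\sqrt\lambda+2\lambda\max_ia_i\Big]\le e^{-\lambda}.
$$

Here $\max_{i>r}t_i\le\tau/r$ and $\sum_{i>r}t_i^2\le\tau^2/r$. Taking $\lambda=4\log n$ shows that, with probability at least $1-n^{-3}$,

$$
m|x|^2\le\big(1+O(n^{-1/6}\sqrt{\log n})\big)\tau\le(1+\varepsilon)\tau\le m.
$$

Let $P$ be the law of $x$ conditioned on $|x|\le1$. Conditioning multiplies the joint density of $n$ examples by at most $(1-n^{-3})^{-n}$. Hence $K_n(P)\preceq(1+2\varepsilon)K_T$.

*Moment budgets: grouping the directions.* Put $\mu=(1-3\varepsilon)n$, and choose $D\succ0$ for which both terms in (3) are at most $\mu$. Simultaneous diagonalization by congruence gives a basis $f_1,\dots,f_d$ and numbers $\lambda_i\in(0,1]$ such that

$$
T=\sum_i(1-\lambda_i)f_if_i^\top,\qquad D=\sum_i\lambda_if_if_i^\top.
$$

Since $T+TD^{-1}T=\sum_i\frac{1-\lambda_i}{\lambda_i}f_if_i^\top$, the bound on the second term in (3) reads

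$$
\sum_i\frac{1-\lambda_i}{\lambda_i}\,f_i^\top K_Tf_i\le\mu. \tag{D1}
$$

Let $h_b=(1+\varepsilon)^{-b}$ for $b=1,\dots,J$, where $J=O(\varepsilon^{-1}\log n)$ is the first index with $h_J\le\varepsilon$. Assign $i$ to the first group $b$ with $h_b\le\lambda_i$, or to group $J$ if there is none. In either case,

$$
h_b\ge\frac{\lambda_i}{1+\varepsilon},\qquad 1-h_b\ge(1-\varepsilon)(1-\lambda_i). \tag{D2}
$$

Put $T_b=\sum_{i\text{ in group }b}(1-\lambda_i)f_if_i^\top$ and $\bar p_b=\operatorname{tr}(K_TT_b)$. By (D1) and (D2), $\sum_b\bar p_b/h_b\le(1+\varepsilon)\mu\le(1-2\varepsilon)n$.

*Moment budgets: the mixture.* Define

$$
m_b=\frac{1-h_b}{h_b}\,\bar p_b+m_0,\qquad n_b=m_b+\bar p_b+4s,
$$

where $m_0$ is chosen so that $\sum_bn_b=n$. Since $Js=o(\varepsilon n)$, we have $m_0\ge\varepsilon n/J$. In particular $m_0\ge1$ and $s/m_0=o(\varepsilon)$. Take

$$
P=\sum_b\frac{n_b}n\,\mathcal N(0,C_b),\qquad C_b=\frac{T_b}{m_b}+n^{-2}T.
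$$

The matrix $\tilde T=\sum_bm_bC_b$ satisfies $T\preceq\tilde T\preceq2T$, so $C_b\succeq n^{-3}\tilde T$. Moreover,

$$
m_b\operatorname{tr}(K_{\tilde T}C_b)\le\bar p_b+m_bn^{-2}\,{\rm df}(T)\le\bar p_b+1.
$$

Lemma 3 therefore applies to $\tilde T$ and gives $K_n(P)\preceq(1+\varepsilon)K_{\tilde T}\preceq(1+\varepsilon)K_T$.

It remains to check the budget. We have $n_b/m_b\le1/(1-h_b)+4s/m_0$. By (D2),

$$
n\Sigma_P=\sum_b\frac{n_b}{m_b}T_b+\frac Tn\preceq\Big(\frac1{1-\varepsilon}+o(\varepsilon)\Big)\sum_if_if_i^\top\preceq(1+2\varepsilon)(T+D).
$$

Thus $B(\Sigma_P)\le(1+2\varepsilon)(1-3\varepsilon)\le1$. ∎

**Proof of Theorem 1.** Take the trace against $W$ in Propositions 1 and 2, and then take infima. The claim follows because $\delta=4\varepsilon$, the function $L$ is nonincreasing, and $5\sqrt{n\log n}\le\delta n$ for $n\ge n_0$. ∎
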